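# A Short Proof of the Regret Bound for Gaussian-Process Optimization in Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Wüthrich, Schölkopf and Krause (2021). The theorem concerns two-sided versions of expected improvement (EI) and upper confidence bound (UCB), run for $T$ steps on a Gaussian function with $N\ge T$ arguments. It states that, for every prior, they recover roughly a fraction $\sqrt{\log T/\log N}$ of the expected range of the function. We prove it with the same hypotheses and constants by considering a single event: the next observation lands a prescribed number of standard deviations beyond its mean. At the point chosen by the UCB rule, this event halves the distance between the observed range and its target. This replaces the extremal problem at the center of the original proof, and the only calculus left is two elementary integrals.

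## 1 Introduction

When evaluations are expensive, as in hyperparameter search or in experiments on a physical system, an optimizer sees only a tiny part of its domain. It cannot expect to locate the optimum, but it may secure a definite fraction of the optimal value.

Wüthrich, Schölkopf and Krause [2021], henceforth WSK, proved such a guarantee for functions drawn from a Gaussian Process (GP). Their bound on the Bayesian simple regret involves only the number of evaluations $T$ and the domain size $N$. Its proof takes eight lemmas, an intermediate theorem and a long closing computation.

Our aim is to show that the bound has a simple explanation. We prove it from two short lemmas and one numerical estimate. The only background fact needed is that the posterior is Gaussian.

### 1.1 Related Work

The problem is a multi-armed bandit with $N$ arms, $T$ pulls and no noise. We group earlier work by what is known about the arms, and then turn to the analysis of greedy policies.

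#### 1.1.1 No Prior Information

Classical guarantees, such as that of Auer et al. [2002] for UCB, treat the arms as unrelated and begin by trying each of them. They do not address the case $T<N$.

#### 1.1.2 Gaussian Prior

EI was popularized by Jones et al. [1998], and Srinivas et al. [2010] analyzed UCB under a GP prior in terms of information gain. The closest work to ours is WSK. Theorem 1 and Corollary 1 below are their results, and theirs is the only earlier proof we know of. Appendix A lists the steps we retain from it and the steps we remove.

Summing the expected excess of each arm over its confidence bound is a standard device, used by Russo and Van Roy [2014] and by WSK. Takeno et al. [2023] and Zheng [2026] give related bounds on the expected maximum in terms of randomized confidence bounds. Inequality (3) below is of this type. Using a lower bound on a Gaussian tail to guarantee progress is familiar from the analysis of Thompson sampling [Agrawal and Goyal, 2013].

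#### 1.1.3 Adaptive Submodularity

If every greedy step closes a fixed fraction of a gap, the gap decays geometrically. This argument goes back to Nemhauser et al. [1978] and was extended to adaptive policies by Golovin and Krause [2011]. WSK saw that it applies to GP optimization, which is not adaptively submodular, if the gap is measured to a fraction of the optimum. We use the same recursion. Our contribution is a direct proof of the one-step inequality that drives it.

## 2 Problem Definition

An instance is a tuple $(N,T,\mu,\Sigma)$. The unknown function is a vector $F\sim\mathcal N(\mu,\Sigma)$ indexed by $[N]=\{1,\dots,N\}$. The mean is arbitrary and the covariance may be singular. In round $t\le T$, the agent uses its past observations to choose $A_t\in[N]$ and observes $Y_t=F_{A_t}$.

We write $\mathbb E_t$ for the expectation given the first $t$ actions and observations. Under this conditioning $F$ is Gaussian, with mean $M_t$ and covariance $C_t$. The extreme values are

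$$\hat F=\max_n F_n,\qquad \check F=\min_n F_n,\qquad \hat Y_t=\max_{s\le t}Y_s,\qquad \check Y_t=\min_{s\le t}Y_s .$$

The true range and the observed range are

$$W=\hat F-\check F,\qquad W_t=\hat Y_t-\check Y_t .$$

Throughout, $Z$ is a standard normal variable, $\varphi$ is its density, and $y_+=\max\{y,0\}$.

## 3 Results

We first recall the two strategies of WSK and then state their guarantee.

### 3.1 Optimization Algorithms

**Definition 1.** The expected improvement over a level $\tau$ is $\operatorname{ei}(\tau\mid m,\sigma)=\mathbb E[(m+\sigma Z-\tau)_+]$.

**Definition 2 (EI2).** For $t\ge1$, the action $A_{t+1}$ maximizes over $n\in[N]$ the score

$$\max\Big\{\operatorname{ei}\big(\hat Y_t\mid M_t^n,\sqrt{C_t^{nn}}\big),\ \operatorname{ei}\big(-\check Y_t\mid -M_t^n,\sqrt{C_t^{nn}}\big)\Big\}.$$

**Definition 3 (UCB2).** For $t\ge1$, the action $A_{t+1}$ maximizes over $n\in[N]$ the score

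$$\max\big\{M_t^n-\hat Y_t,\ \check Y_t-M_t^n\big\}+\sqrt{2C_t^{nn}\log N}.$$

The first action and the tie-breaking rule are arbitrary. If they use a random seed independent of $F$, we condition on that seed.

### 3.2 Upper Bound on the Regret for the Extremization Problem

In the extremization problem, the agent tries to make the observed range large.

**Theorem 1** (WSK, Theorem 1). *Let $N\ge T\ge500$, and let $\mu$ and $\Sigma$ be arbitrary. Both EI2 and UCB2 satisfy*

$$\mathbb E[W_T]\ \ge\ \Big(1-T^{-\frac1{2\sqrt\pi}}\Big)\sqrt{\frac{\log T-\log\big(3\log^{3/2}T\big)}{\log N}}\ \ \mathbb E[W].\tag{1}$$

Write $\rho$ for the coefficient of $\mathbb E[W]$ in (1). When $\mathbb E[W]>0$, the theorem says that the normalized regret $(\mathbb E[W]-\mathbb E[W_T])/\mathbb E[W]$ is at most $1-\rho$. This is the form in which WSK state it.

*Proof.* The complete argument is in Appendix B. The idea is as follows.

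Measure all values from the midpoint of the observed interval, and put $a=\sqrt{2\log N}$. UCB2 selects the point whose posterior mean $m$ and standard deviation $\sigma$ maximize $u=|m|+a\sigma$. All confidence intervals lie in $[-u,u]$, so $\mathbb E_t[W]$ is at most about $2u$.

Now fix a threshold $x\in[0,a]$. With probability at least $\mathbb P(Z\ge x)$, the next observation has absolute value at least

$$|m|+x\sigma\ \ge\ \frac xa\,u .$$

In that case the observed range becomes at least $W_t/2+(x/a)u$, which is halfway from $W_t$ to the target $(x/a)\cdot2u$. The resulting lower bound on the expected gain also holds for EI2, because EI2 is greedy. For $x$ slightly below $\sqrt{2\log T}$, the number of such halvings in $T$ rounds is of order $\log T$, and $x/a\approx\sqrt{\log T/\log N}$. ∎

### 3.3 Upper Bound on the Regret for the Maximization Problem

As in WSK, symmetry turns Theorem 1 into a guarantee for the maximum.

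**Corollary 1.** *In Theorem 1, suppose that $\mu=0$, that the first action is fixed, and that ties are broken in a fixed order. Then $\mathbb E[\hat Y_T]\ge\rho\,\mathbb E[\hat F]$.*

*Proof.* The vectors $F$ and $-F$ have the same law. By induction on $t$, they produce the same scores and hence the same actions. Therefore $\mathbb E[W]=2\mathbb E[\hat F]$ and $\mathbb E[W_T]=2\mathbb E[\hat Y_T]$. ∎

## 4 Relation to Standard EI and UCB

Standard EI maximizes $\operatorname{ei}(\hat Y_t\mid M_t^n,\sqrt{C_t^{nn}})$, and standard UCB maximizes $M_t^n+\sqrt{2C_t^{nn}\log N}$. For these strategies, Theorem 3 of WSK gives (1) with $\hat Y_T-\check F$ in place of $W_T$. Our argument also yields that result, with twice the exponent in the first factor.

**Theorem 2.** *Let $N\ge T\ge500$, and let $\mu$ and $\Sigma$ be arbitrary. Both standard EI and standard UCB satisfy*

$$\mathbb E[\hat Y_T-\check F]\ \ge\ \Big(1-T^{-\frac1{\sqrt\pi}}\Big)\sqrt{\frac{\log T-\log\big(3\log^{3/2}T\big)}{\log N}}\ \ \mathbb E[W].$$

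*Proof.* We measure values from $\mathbb E_t[\check F]$ instead of the midpoint. Appendix C has the details. ∎

## 5 Limitations

Like the original, our proof assumes exact observations and a correctly specified Gaussian prior. Theorem 2 measures progress from the global minimum, so it does not answer the question of WSK whether Corollary 1 holds for standard EI and UCB. We do not revisit their lower bounds or their extension to continuous domains.

## 6 Conclusion

The large-domain regret bound is essentially a ratio of two Gaussian quantiles. The level $\sqrt{2\log N}$ limits how far the function extends, and a level near $\sqrt{2\log T}$ is reached repeatedly in $T$ evaluations. The inequality $|m|+x\sigma\ge(x/a)(|m|+a\sigma)$ connects the two for every posterior.

## Appendix A: Relation to the Original Proof

We retain four ingredients from WSK:

- the geometric recursion;
- the centering of the observed interval;
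- the comparison of EI2 with the point that UCB2 would choose;
- a union bound in which the largest confidence bound controls every standard deviation.

The proofs differ in how they obtain the rate and the target of the recursion. WSK bound the ratio of the remaining gap to the expected gain over all posterior states. They introduce a multivariate expected improvement and reduce the ratio, through a chain of implications and a case distinction, to a one-variable maximization with $\operatorname{ei}$ in the denominator. They handle this maximization by defining the target through a tangent line of $\operatorname{ei}$. They must then prove that this target is both admissible and large enough, which takes two-sided expansions of the Gaussian tail and several polynomial inequalities.

We instead compare the expected range and one quantile of the next observation with the same number $u$. No ratio has to be maximized, and nothing about $\operatorname{ei}$ is used beyond its definition. The tail probability that emerges in WSK as the slope of the tangent is our starting point. The target is linear in the threshold, so we can set it equal to the square root in (1).

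The recursion has $T-1$ steps, whereas the closing computation of WSK uses $T$ in the exponent. We keep $T-1$ throughout, which confirms that their stated constants are unaffected.

## Appendix B: Proof of Theorem 1

Let $N\ge2$, and put

$$a=\sqrt{2\log N},\qquad \kappa=1+a^{-3}.$$

For a threshold $x\in[0,a]$, to be chosen at the end, put

$$p=\mathbb P(Z\ge x),\qquad \beta=\frac{x}{\kappa a}.$$

### B.1 Lower Bound on the Expected Improvement

**Lemma 1.** *Let $X_n\sim\mathcal N(m_n,\sigma_n^2)$ for $n\in[N]$, with arbitrary dependence, and let $k$ maximize $|m_n|+a\sigma_n$. Then for every real $r$,*

$$\mathbb E\big[(|m_k|+\sigma_kZ-r)_+\big]\ \ge\ p\,\Big(\beta\,\mathbb E\big[\max_n|X_n|\big]-r\Big).\tag{2}$$

*Proof.* Let $u=|m_k|+a\sigma_k$, and write $X_n=m_n+\sigma_nZ_n$ with each $Z_n$ standard normal. For every $n$ we have $|m_n|+a\sigma_n\le u$, and in particular $\sigma_n\le u/a$. Hence

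$$\max_n|X_n|\ \le\ u+\frac ua\sum_n(|Z_n|-a)_+ .$$

Since $\varphi(a+z)\le\varphi(a)e^{-az}$ and $\varphi(a)=1/(\sqrt{2\pi}N)$,

$$\mathbb E\big[(|Z|-a)_+\big]\ \le\ 2\varphi(a)\int_0^\infty ze^{-az}\,dz\ \le\ \frac1{Na^2}.$$

Therefore

$$\mathbb E\big[\max_n|X_n|\big]\le\kappa u.\tag{3}$$

On the event $Z\ge x$, the inequalities $x\le a$ and (3) give

$$|m_k|+\sigma_kZ\ \ge\ |m_k|+x\sigma_k\ \ge\ \frac xa\,u\ \ge\ \beta\,\mathbb E\big[\max_n|X_n|\big].$$

This event has probability $p$, and the integrand on the left of (2) is nonnegative elsewhere. This proves (2). ∎

### B.2 Application to the Extremization Problem

**Lemma 2.** *Both EI2 and UCB2 satisfy $\mathbb E[W_T]\ge\big(1-e^{-p(T-1)/2}\big)\beta\,\mathbb E[W]$.*

*Proof.* Condition on the first $t$ rounds, where $1\le t<T$. Put

$$X_n=F_n-\tfrac12(\hat Y_t+\check Y_t),\qquad r=\tfrac12W_t,$$

and let $m_n$ and $\sigma_n$ be the posterior mean and standard deviation of $X_n$. In these coordinates the observed interval is $[-r,r]$. The UCB2 score of $n$ is $|m_n|+a\sigma_n-r$, and its EI2 score is

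$$e_n=\mathbb E\big[(|m_n|+\sigma_nZ-r)_+\big],$$

where the expectation is over $Z$ alone.

Evaluating $n$ increases the observed range by $(|X_n|-r)_+$. This increase has posterior mean at least $e_n$, because $X_n$ or $-X_n$ is distributed as $|m_n|+\sigma_nZ$.

Let $k$ be the point that UCB2 would choose. EI2 chooses a point $n$ with $e_n\ge e_k$, so both strategies gain at least $e_k$ in expectation. Lemma 1 and $W\le2\max_n|X_n|$ now give

$$\mathbb E_t[W_{t+1}-W_t]\ \ge\ e_k\ \ge\ \frac p2\big(\beta\,\mathbb E_t[W]-W_t\big).$$

Taking expectations, the gap $\delta_t=\beta\,\mathbb E[W]-\mathbb E[W_t]$ satisfies $\delta_{t+1}\le(1-p/2)\,\delta_t$. Since $W_1=0$,

$$\delta_T\ \le\ (1-p/2)^{T-1}\beta\,\mathbb E[W]\ \le\ e^{-p(T-1)/2}\beta\,\mathbb E[W].\qquad∎$$

### B.3 Choosing the Threshold

*Proof of Theorem 1.* Let $L=\log T$. From $N\ge T\ge500$ we have $L>6$, $a>3.5$ and $T>3L^{3/2}$. Put

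$$b=\sqrt{2\log\frac{T}{3L^{3/2}}},\qquad x=\kappa b .$$

Then $\beta=b/a$, which is the square root in (1). By Lemma 2, it suffices to show that

$$x\le a\qquad\text{and}\qquad p\,(T-1)\ge L/\sqrt\pi.\tag{4}$$

Since $b\le a$, we have $x^2-b^2\le(\kappa^2-1)a^2=2/a+1/a^4<0.6$. Using $3e^{-0.3}>2.2$ and $L^{3/2}>10$, we obtain

$$Te^{-x^2/2}\ \ge\ 3e^{-0.3}L^{3/2}\ \ge\ 2.1\,L^{3/2}+1 .$$

In particular $e^{-x^2/2}>1/T$, so $x<\sqrt{2L}\le a$. Finally, because $z\varphi(z)=-\varphi'(z)$,

$$p\ \ge\ \int_x^{\sqrt{2L}}\frac{z}{\sqrt{2L}}\,\varphi(z)\,dz\ =\ \frac{Te^{-x^2/2}-1}{2T\sqrt{\pi L}}\ \ge\ \frac{1.05\,L}{\sqrt\pi\,T}\ \ge\ \frac{L}{\sqrt\pi\,(T-1)} .$$

This proves (4), and with it the theorem. ∎

## Appendix C: Proof of Theorem 2

Keep the threshold of Appendix B.3, and let $V_t=\hat Y_t-\check F$. Condition on the first $t$ rounds, where $1\le t<T$, and put

$$X_n=F_n-\mathbb E_t[\check F],\qquad r=\hat Y_t-\mathbb E_t[\check F]=\mathbb E_t[V_t].$$

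Define $m_n$, $\sigma_n$ and $e_n$ from these quantities as in the proof of Lemma 2. Since $F_n\ge\check F$, every $m_n$ is nonnegative. Thus standard UCB chooses a maximizer $k$ of $|m_n|+a\sigma_n$, and standard EI maximizes $e_n$.

Evaluating $n$ increases $V_t$ by $(X_n-r)_+$, which has posterior mean $e_n$. Moreover, $\mathbb E_t[W]=\mathbb E_t[\max_nX_n]\le\mathbb E_t[\max_n|X_n|]$. For both strategies, Lemma 1 therefore gives

$$\mathbb E_t[V_{t+1}-V_t]\ \ge\ e_k\ \ge\ p\,\big(\beta\,\mathbb E_t[W]-\mathbb E_t[V_t]\big).$$

Taking expectations and iterating from $V_1\ge0$ yields

$$\mathbb E[V_T]\ \ge\ \big(1-e^{-p(T-1)}\big)\beta\,\mathbb E[W].$$

The theorem follows from (4) and $\beta=b/a$. ∎
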